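# A Short Convergence Proof for Private Projection-Based Federated Learning on Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-RFedProj trains a model on a compact submanifold from clipped, noisy gradients, with several local steps per round and a random subset of clients. Pautrel et al. (2026) prove its convergence by expanding the nearest-point projection inside a tube around the manifold. Gaussian noise can leave any tube, so their proof truncates the noise and treats exceptional rounds separately. We give a proof with no expansion, tube or truncation. A projection residual is normal to the manifold and no longer than the step that caused it, and these two facts control a whole round for every realisation of the noise. The usual bias–variance argument for SGD then finishes the proof. We recover the theorem for both aggregation rules, over a wider range of stepsizes, with no failure-probability term and no explicit dependence on the ambient dimension.

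## 1 Introduction

### 1.1 Setting and motivation

In federated learning on a manifold, neither a gradient step nor an average of client models need be feasible. The algorithm DP-RFedProj of Pautrel, Bouchard, Ginolhac, Mian and Bellet (2026) repairs both by projecting to a nearest point. It protects individual records by clipping their gradients and adding Gaussian noise.

The main convergence result of that paper (Theorem 13) bounds the average squared Riemannian gradient norm. It allows local steps, partial participation, heterogeneous data and active clipping simultaneously. Much of its proof goes into keeping the projection in the region where it is smooth, and into handling the conditioning that this requires. We show that smoothness of the projection is not needed.

### 1.2 Related work

Li and Ma (2022) study Riemannian federated learning through exponential and logarithmic maps, while Huang et al. (2024) average gradient streams. Zhang et al. (2024) use projections with a drift correction, under full participation.

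On the geometric side, Boumal et al. (2019) prove global first- and second-order bounds for retractions on compact submanifolds. Ding et al. (2024, Lem. 5.10) give related bounds for projections, without requiring a unique nearest point. Deng and Hu (2023, Lem. 4.2–4.4) prove the descent inequality used below and a second-order bound for the projection, and they also use normality of the residual. Our last step is the standard analysis of biased SGD, as in Ajalloeian and Stich (2020). We claim no novelty for these tools.

The closest work is Pautrel et al. (2026), whose proof is the only one of this theorem that we know. We keep their idea of telescoping displacements in the ambient space, and their decomposition of the variance. Table 1 lists what changes.

**Table 1.** The two proofs. The quantities $G_{\rm eff}$ and $\pi$ are recalled in Section 3.2.

| | Pautrel et al. (2026) | This paper |
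|---|---|---|
| Facts about the projection | Lipschitz bound and quadratic remainder in a tube | Optimality of a nearest point |
| Facts about the noise | Concentration and truncated moments | Second and fourth moments |
| Estimate for one round | On an event of probability $1-\pi$ | For every realisation |
| Stepsize | $\alpha\le\min\{\gamma/(4G_{\rm eff}),1/(4L_{\mathcal M})\}$ | $\alpha\le1/L_{\mathcal M}$ |
| Dimension in the remainder | Ambient | Intrinsic |

### 1.3 Contributions

- **One deterministic estimate for a round.** We view every projection residual, at the clients and at the server, from the tangent space of the broadcast model. This replaces the tube stability, local linearisation and server expansion of the original proof. The concentration bound, truncated Gaussian moments and exceptional rounds become unnecessary.

- **A stronger statement.** The stepsize restriction no longer involves the privacy noise. The failure term disappears, and only the intrinsic dimension enters the remainder.

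Section 2 recalls the geometry and the algorithm. Section 3 states the result and outlines the argument, and Section 4 discusses its scope. Appendix A contains the complete proof.

## 2 Background

### 2.1 Riemannian Geometry

Let $\mathcal M$ be a compact smooth embedded submanifold, without boundary, of a Euclidean space $\mathcal E$. Their dimensions are $d_{\mathcal M}$ and $D$. Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, so that $\operatorname{grad}f(x)=P_x\nabla f(x)$. For $y\in\mathcal E$, let $\Pi(y)$ be a nearest point of $\mathcal M$, with ties broken by any measurable rule. We use two classical facts about $\mathcal M$.

**Tangent projectors.** The smooth map $x\mapsto P_x$ extends to a smooth, compactly supported map on $\mathcal E$. Hence, for some $L_P$ depending only on $\mathcal M$,
$$
\|P_x-P_y\|_{\rm op}\le L_P\|x-y\|,\qquad x,y\in\mathcal M. \tag{1}
$$

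**Chords.** The manifold is *$2\gamma$-proximally smooth* if every point at distance less than $2\gamma$ from it has a unique nearest point on it. Equivalently, its reach is at least $2\gamma$. In that case (Federer, 1959, Thm. 4.18),
$$
\|(I-P_x)(y-x)\|\le\frac{\|y-x\|^2}{4\gamma},\qquad x,y\in\mathcal M. \tag{2}
$$

### 2.2 The DP-RFedProj algorithm

Client $i\in[n]$ has records $z_{i,1},\dots,z_{i,m_i}\in\mathcal Z$. The objective is
$$
F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{\ell=1}^{m_i}f(x;z_{i,\ell}),\qquad F_\star=\min_{\mathcal M}F .
$$
Let $\operatorname{clip}_C$ be the projection onto the ball of radius $C>0$ about the origin. It is $1$-Lipschitz and only rescales its argument. Fix $x_0\in\mathcal M$, a rate $\eta>0$ and a number $\tau\ge1$ of local steps, and put $\alpha:=\eta\tau$. Round $t$ runs as follows.

(i) **Local optimisation.** A uniform $k$-subset $S_t\subseteq[n]$ is drawn. Each $i\in S_t$ starts at $x^{(i)}_{t,0}=x_t$ and computes, for $0\le j<\tau$,
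$$
g^{(i)}_{t,j}=\frac1B\sum_{\ell\in\mathcal B^{(i)}_{t,j}}\operatorname{clip}_C\big(\operatorname{grad}f(x^{(i)}_{t,j};z_{i,\ell})\big)+P_{x^{(i)}_{t,j}}\xi^{(i)}_{t,j},
\qquad
x^{(i)}_{t,j+1}=\Pi\big(x^{(i)}_{t,j}-\eta g^{(i)}_{t,j}\big).
$$
Here $\mathcal B^{(i)}_{t,j}$ is a uniform $B$-subset of $[m_i]$ and $\xi^{(i)}_{t,j}\sim\mathcal N(0,\sigma_{\rm dp}^2I_D)$. All draws are independent.

(ii) **Aggregation.** With $y_t=\frac1k\sum_{i\in S_t}x^{(i)}_{t,\tau}$, the next model is
$$
x_{t+1}=\Pi(x_t+u_t),\qquad
u_t=\begin{cases}y_t-x_t&\text{(ProjAvg)},\\ P_{x_t}(y_t-x_t)&\text{(RLAvg)}.\end{cases} \tag{3}
$$

## 3 Convergence Analysis

### 3.1 Assumptions

We work under the five assumptions of Pautrel et al. (2026).

**Assumption 1 (Proximal smoothness).** The reach of $\mathcal M$ is at least $2\gamma>0$.

**Assumption 2 (Uniform gradient bound).** $\|\nabla f(x;z)\|\le G$ for all $x\in\mathcal M$ and $z\in\mathcal Z$.

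**Assumption 3 (Smoothness).** For all $z\in\mathcal Z$, the map $\nabla f(\cdot\,;z)$ is $\ell_f$-Lipschitz on $\operatorname{conv}(\mathcal M)$.

**Assumption 4 (Stochastic gradients).** For all $i\in[n]$ and $x\in\mathcal M$,
$$\frac1{m_i}\sum_\ell\|\operatorname{grad}f(x;z_{i,\ell})-\operatorname{grad}f_i(x)\|^2\le\sigma_{\rm st}^2 .$$

**Assumption 5 (Heterogeneity).** For all $x\in\mathcal M$,
$$\frac1n\sum_i\|\operatorname{grad}f_i(x)-\operatorname{grad}F(x)\|^2\le\sigma_{\rm het}^2 .$$

The clipped client gradients and their biases are the tangent vector fields
$$
h_i(x):=\frac1{m_i}\sum_\ell\operatorname{clip}_C\big(\operatorname{grad}f(x;z_{i,\ell})\big),\qquad b_i:=h_i-\operatorname{grad}f_i,\qquad\bar b:=\frac1n\sum_ib_i .
$$
The original bound is expressed through the constants
$$
L_{\mathcal M}:=\ell_f+\frac G{2\gamma},\qquad
\beta_C:=\sup_{\mathcal M}\|\bar b\|,\qquad
\sigma_{\rm clip}^2:=\sup_{\mathcal M}\frac1n\sum_i\|b_i-\bar b\|^2,
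$$
the sampling factors $\rho_i:=\frac{m_i-B}{B(m_i-1)}$ with mean $\bar\rho:=\frac1n\sum_i\rho_i$, and the variance
$$
V:=\frac1k\left[\frac{n-k}{n-1}(\sigma_{\rm het}+\sigma_{\rm clip})^2+\frac{\bar\rho\,\sigma_{\rm st}^2+d_{\mathcal M}\sigma_{\rm dp}^2}{\tau}\right].
$$
A sampling factor $0/0$ is read as $0$. For our remainder, set
$$
H:=C+\sigma_{\rm dp}\sqrt{d_{\mathcal M}+1},\qquad
\Lambda:=\ell_f+L_PG,\qquad
\kappa:=10L_P+\frac4\gamma,\qquad
K:=\kappa H^2+2\Lambda H .
$$

### 3.2 Main results

**Theorem 1.** *Let Assumptions 1–5 hold. For ProjAvg and for RLAvg, any $T\ge1$, and any $\alpha>0$ with $L_{\mathcal M}\alpha\le1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2
\le2\left[\frac{F(x_0)-F_\star}{\alpha T}+L_{\mathcal M}\alpha V+\beta_C^2+K^2\alpha^2\right]. \tag{4}
$$

**Recovering the original theorem.** Pautrel et al. fix $c_0>0$ and put $R=\sigma_{\rm dp}(\sqrt D+\sqrt{c_0})$, $G_{\rm eff}=C+R$ and $\delta_F=\max_{\mathcal M}F-F_\star$. They write $\pi$ for the probability that some noise vector in a round has norm above $R$. For $\alpha\le\min\{\gamma/(4G_{\rm eff}),1/(4L_{\mathcal M})\}$, their Theorem 13 bounds the left side of (4) by a universal constant, which they take to be $4$, times
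$$
\frac{F(x_0)-F_\star}{(1-\pi)\alpha T}+L_{\mathcal M}\alpha V+\beta_C^2+A\alpha^2+\frac{\pi\delta_F}{(1-\pi)\alpha},
$$
for some $A$ depending on the problem constants and $c_0$. Their stepsizes are admissible in Theorem 1, and $0\le\pi<1$. So (4) implies their statement for every $c_0$, with $A=K^2$ and universal constant $2$.

**Dependence on the parameters.** The constant $K$ does not involve $T$, $\alpha$, $n$, $k$ or $\tau$. The manifold enters it only through $d_{\mathcal M}$, $\gamma$ and $L_P$.

The asymptotic rate of Pautrel et al. (2026, Cor. 14) follows with no margin $c_0$ to tune.

**Corollary 2.** *Let Assumptions 1–5 hold, and take $\alpha=c/\sqrt T$ with $c>0$ and $T\ge c^2L_{\mathcal M}^2$. Then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(x_t)\|^2
\le\frac2{\sqrt T}\left[\frac{F(x_0)-F_\star}c+cL_{\mathcal M}V\right]+2\beta_C^2+\frac{2c^2K^2}T .
$$

*Proof.* Substitute $\alpha$ in (4). ∎

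### 3.3 Outline of the proof of Theorem 1

**Step 1: projection residuals.** Each projection adds a vector that is normal at the point reached. By (1), the component of this vector in $T_{x_t}\mathcal M$ is quadratic in the lengths of the steps. Summing over a round, the global model moves by $-\alpha P_{x_t}$ applied to the average of all $k\tau$ gradients, up to a quadratic error. This holds for steps of any size.

**Step 2: moments.** The gradient errors are martingale differences in $\mathcal E$. They are therefore orthogonal in $L^2$, whichever tangent spaces they lie in. Together with client sampling they contribute the variance $V$. A fourth moment controls the error of Step 1.

**Step 3: descent.** A round is now one step of biased SGD, and the usual calculation gives (4).

## 4 Conclusion

The convergence theorem for DP-RFedProj needs only the optimality of nearest points, and no regularity of the map $\Pi$. Since the resulting estimate holds for every step length, unbounded noise can be handled by its moments.

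As in the original result, the analysis covers Riemannian SGD at a constant rate, and the clipping floor $\beta_C^2$ remains. We have not optimised $K$, and we do not claim that $K^2$ is always below the value of $A$ produced by the original proof. The algorithm is unchanged, so the separate privacy guarantee of Pautrel et al. (2026) applies as before.

## A Proofs for the convergence analysis

### A.1 Geometric preliminaries

We rederive two consequences of the assumptions, following Deng and Hu (2023, Lem. 4.2). Let $x,y\in\mathcal M$. By (2),
$$\langle\nabla F(x),(I-P_x)(y-x)\rangle\le\frac G{4\gamma}\|y-x\|^2 .$$
The Euclidean quadratic upper bound along the segment $[x,y]$ therefore gives
$$
F(y)\le F(x)+\langle\operatorname{grad}F(x),y-x\rangle+\frac{L_{\mathcal M}}2\|y-x\|^2. \tag{5}
$$
By (1) and Assumptions 2–3, each map $x\mapsto P_x\nabla f(x;z)$ is $\Lambda$-Lipschitz. Clipping and averaging preserve this, so
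$$
\|h_i(x)-h_i(y)\|\le\Lambda\|x-y\|. \tag{6}
$$

### A.2 Probabilistic setting

For a random vector, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2=\min_a\mathbb E\|X-a\|^2$. We use two elementary facts.

- A $1$-Lipschitz map $\phi$ does not increase variance, as the choice $a=\phi(\mathbb EX)$ shows.
- The mean of a uniform $q$-subset of $N$ vectors is unbiased. Its variance is $\frac{N-q}{q(N-1)}$ times that of a single uniform draw (Cochran, 1977, Thm. 2.2).

Fix a round $t$. Until the final summation, all expectations are conditional on the earlier rounds. Drop the index $t$, and write $x=x_t$ and $x^+=x_{t+1}$. Sums run over $i\in S$ and $0\le j<\tau$. Define
$$
\bar g:=\frac1{k\tau}\sum_{i,j}g^{(i)}_j,\qquad
s_i:=\eta\sum_j\|g^{(i)}_j\|,\qquad
s:=\Big(\frac1k\sum_is_i^2\Big)^{1/2}.
$$
Thus $s_i$ is the total length of the steps of client $i$, and $\frac1k\sum_is_i\le s$.

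### A.3 Proof of Theorem 1

#### Step 1: projection residuals

**Lemma 3 (One projection).** *Let $x,y\in\mathcal M$, $u\in\mathcal E$ and $y'=\Pi(y+u)$. Then*
$$
\|y'-y\|\le2\|u\|,\qquad\|P_x(y'-y-u)\|\le L_P\|y'-x\|\,\|u\| .
$$

*Proof.* Put $w=y'-(y+u)$. The point $y'$ is at least as close to $y+u$ as $y$ is, so $\|w\|\le\|u\|$. This gives the first bound. Since $y'$ minimises $\|\cdot-(y+u)\|^2$ on $\mathcal M$, we have $P_{y'}w=0$. Hence $P_xw=(P_x-P_{y'})w$, and (1) gives the second bound. ∎

**Lemma 4 (One round).** *For both aggregation rules and every realisation,*
$$
\|x^{(i)}_j-x\|\le2s_i\quad(i\in S,\ 0\le j\le\tau),\qquad\|x^+-x+\alpha P_x\bar g\|\le\kappa s^2 .
$$

*Proof.* Summing the first bound of Lemma 3 along the trajectory of client $i$ gives the first claim. Summing the second bound then gives
$$
\Big\|P_x\Big(x^{(i)}_\tau-x+\eta\sum_jg^{(i)}_j\Big)\Big\|\le\sum_jL_P\cdot2s_i\cdot\eta\|g^{(i)}_j\|=2L_Ps_i^2 .
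$$
Average over $i\in S$. Under either rule, the server step $u$ in (3) satisfies
$$
\|u\|\le2s,\qquad\|P_xu+\alpha P_x\bar g\|\le2L_Ps^2 .
$$
Lemma 3, applied to $x^+=\Pi(x+u)$, gives
$$\|x^+-x\|\le4s,\qquad\|P_x(x^+-x)-P_xu\|\le8L_Ps^2 .$$
Finally, (2) gives $\|(I-P_x)(x^+-x)\|\le4s^2/\gamma$. The three errors add up to $\kappa s^2$. ∎

#### Step 2: moments

Define the gradient errors, their mean, and the average gradient with client drift removed:
$$
e^{(i)}_j:=g^{(i)}_j-h_i(x^{(i)}_j),\qquad
\bar e:=\frac1{k\tau}\sum_{i,j}e^{(i)}_j,\qquad
\hat g:=\frac1k\sum_ih_i(x)+\bar e .
$$

**Lemma 5 (Moments).** *We have*
$$\mathbb E\hat g=\operatorname{grad}F(x)+\bar b(x),\qquad\operatorname{Var}\hat g\le V,\qquad\mathbb Es^4\le\alpha^4H^4 .$$

*Proof.* Reveal $S$, and then the $k\tau$ local steps in order, one client after another. Given everything before step $(i,j)$, the point $x^{(i)}_j$ is fixed, and $g^{(i)}_j$ is a sum of two independent terms.

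- The minibatch term has norm at most $C$ and mean $h_i(x^{(i)}_j)$. Its variance is at most $\rho_i\sigma_{\rm st}^2$, by Assumption 4 and the two facts of Section A.2.
- The noise term is a centred isotropic Gaussian in $d_{\mathcal M}$ dimensions. Its norm has second moment $d_{\mathcal M}\sigma_{\rm dp}^2$ and fourth moment $d_{\mathcal M}(d_{\mathcal M}+2)\sigma_{\rm dp}^4$.

Minkowski's inequality gives $\mathbb E[\|g^{(i)}_j\|^4\mid S]\le H^4$. Jensen's inequality gives $s^4\le\frac{\alpha^4}{k\tau}\sum_{i,j}\|g^{(i)}_j\|^4$, which proves the last claim.

Given $S$, the $e^{(i)}_j$ are martingale differences in this order. Hence $\mathbb E[\bar e\mid S]=0$ and
$$
\mathbb E\|\bar e\|^2\le\frac1{k^2\tau}\,\mathbb E\sum_{i\in S}\big(\rho_i\sigma_{\rm st}^2+d_{\mathcal M}\sigma_{\rm dp}^2\big)=\frac{\bar\rho\,\sigma_{\rm st}^2+d_{\mathcal M}\sigma_{\rm dp}^2}{k\tau}.
$$
The $n$ vectors $h_i(x)=\operatorname{grad}f_i(x)+b_i(x)$ have mean $\operatorname{grad}F(x)+\bar b(x)$. By Minkowski's inequality, their variance is at most $(\sigma_{\rm het}+\sigma_{\rm clip})^2$. Their average over $S$ thus has the same mean, and variance at most $\frac{n-k}{k(n-1)}(\sigma_{\rm het}+\sigma_{\rm clip})^2$. This average is a function of $S$, so it is uncorrelated with $\bar e$, and the two variances add. ∎

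#### Step 3: descent and summation

Put $v:=(x-x^+)/\alpha$ and $r:=v-P_x\hat g$. The vector $\bar g-\hat g$ is the average of the differences $h_i(x^{(i)}_j)-h_i(x)$. Lemma 4 and (6) therefore give
$$
\|r\|\le\|v-P_x\bar g\|+\|\bar g-\hat g\|\le\frac{\kappa s^2}\alpha+2\Lambda s .
$$
By Lemma 5 and Minkowski's inequality,
$$\|\mathbb Er\|^2+\operatorname{Var}r=\mathbb E\|r\|^2\le K^2\alpha^2 .$$
The projector $P_x$ fixes the tangent vector $\mathbb E\hat g$ and does not increase variance. Since $v=P_x\hat g+r$ and $L_{\mathcal M}\alpha\le1$, it follows that
$$
\begin{aligned}
\|\mathbb Ev-\operatorname{grad}F(x)\|^2+L_{\mathcal M}\alpha\operatorname{Var}v
&\le2\beta_C^2+2\|\mathbb Er\|^2+2L_{\mathcal M}\alpha\,(V+\operatorname{Var}r)\\
&\le2\big(\beta_C^2+L_{\mathcal M}\alpha V+K^2\alpha^2\big).
\end{aligned} \tag{7}
$$
Apply (5) to $x$ and $x^+=x-\alpha v$, which both lie in $\mathcal M$. Using $L_{\mathcal M}\alpha\le1$, completing the square, and then applying (7), we obtain
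$$
\begin{aligned}
\mathbb EF(x^+)-F(x)
&\le-\alpha\langle\operatorname{grad}F(x),\mathbb Ev\rangle+\frac\alpha2\|\mathbb Ev\|^2+\frac{L_{\mathcal M}\alpha^2}2\operatorname{Var}v\\
&=-\frac\alpha2\|\operatorname{grad}F(x)\|^2+\frac\alpha2\Big(\|\mathbb Ev-\operatorname{grad}F(x)\|^2+L_{\mathcal M}\alpha\operatorname{Var}v\Big)\\
&\le-\frac\alpha2\|\operatorname{grad}F(x)\|^2+\alpha\big(\beta_C^2+L_{\mathcal M}\alpha V+K^2\alpha^2\big).
\end{aligned}
$$
Now average over the earlier rounds and add these inequalities for $t=0,\dots,T-1$. The left sides sum to $\mathbb EF(x_T)-F(x_0)\ge F_\star-F(x_0)$. Dividing by $\alpha T/2$ gives (4). ∎
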